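# LOCAL UNIQUENESS OF M-ESTIMATORS WITHOUT CONVERGENCE OF GENERALIZED JACOBIANS

Claude

*Autonomous unpublished manuscript*

**Summary.** Let the observations be i.i.d. and let the psi function be merely Lipschitz in a parameter of fixed dimension. Suppose that the Lipschitz constant is integrable, the score has finite variance, the population equation has a generalized Jacobian of maximal rank at its root, and the law of the score is uniformly spread out nearby. Then, with probability tending to one, the sample equation has exactly one root in a fixed neighbourhood. This holds although the sample generalized Jacobian can be singular at that very root. The spread condition cannot be omitted. For location, uniqueness with Lipschitz dependence throughout a weak neighbourhood of distributions is shown to be equivalent to maximal rank of an integrated generalized Jacobian.

**Key Words:** M-estimators, Local uniqueness, Generalized Jacobian, Brouwer degree, Spread out distribution, Fréchet differentiability.

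**Mathematics subject classification:** primary 62F12; secondary 62F35, 49J52.

## 1. INTRODUCTION

Clarke (1986) applied nonsmooth analysis to the equations

$$K_G(\tau)=\int\psi(x,\tau)\,dG(x)=0,\qquad \tau\in\mathbb R^r. \tag{1.1}$$

He obtained a unique root near $\theta$ for every $G$ near a distribution $F$ with $K_F(\theta)=0$. Two hypotheses carry the argument. The generalized Jacobian $\partial K_F(\theta)$ has maximal rank, and, by his condition $A_4'$, the sets $\partial K_G(\tau)$ lie uniformly close to $\partial K_F(\tau)$. The second hypothesis is verified there for psi functions with finitely many corners.

This paper asks what remains of uniqueness when $\psi$ is Lipschitz and nothing more. The main case is $K_n=K_{F_n}$, where $F_n$ is the empirical distribution of independent observations $X_1,\dots,X_n$ from $F$.

The uniqueness proofs known to us control the derivatives or increments of $K_n$ throughout a region, so as to make $K_n$ one-to-one there. Foutz (1977) and Clarke (1983) use continuous derivatives. Mei, Bai and Montanari (2018) match sample and population critical points for losses with Lipschitz Hessians, and Gauss and Nagler (2024) use a one-sided condition that gives monotonicity. These last two papers allow a growing dimension, which is not considered here.

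For general Lipschitz functions such control is unavailable. Tian and Royset (2025), answering a question of Shapiro and Xu (2007), showed that generalized gradients need not obey a uniform law of large numbers. The positive results of Tian and Royset (2026) require further structure. In section 6 we give a location estimator at the normal distribution for which $K_F$ decreases near $\theta$, while $K_n$ has positive derivative on a dense open set there.

The root is nevertheless unique. Theorem 3.1 shows that for samples $A_4'$ can be discarded, provided mild moment conditions hold and some convolution power of the law of $\psi(X,\tau)$ has an absolutely continuous component, uniformly in $\tau$ near $\theta$. Under exponential moments the probability of failure is exponentially small. The proviso on the law is automatic in location, scale and regression models with densities (Theorem 3.2).

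The proof does not invert $K_n$. It shows that the zeros of $K_n$ avoid the small random set on which the Jacobian misbehaves, and then counts them by the Brouwer degree. The avoidance step is in the tradition of Bulinskaya (1961) and the Kac–Rice formula. The general versions in Armentano, Azaïs and León (2023) assume $C^1$ paths and bounded densities. Here the paths are only Lipschitz, and a clipped score has atoms in every convolution power.

Section 2 gives the conditions and the avoidance inequality, and section 3 proves uniqueness. Section 4 shows that without the condition on the law there can be infinitely many roots at every sample size. It also shows that, for location, generalized Jacobians give exactly the right criterion for stable uniqueness over a neighbourhood of distributions. Section 5 obtains, with high probability, Fréchet differentiability of location functionals at $F_n$, a matter raised at the end of Clarke (1986). Examples follow in section 6.

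## 2. DEFINITIONS AND CONDITIONS B

Write $D_\kappa$ for the closed ball of radius $\kappa$ about $\theta$, $U_u(y)$ for the open ball of radius $u$ about $y$, and vol for Lebesgue measure. The closed unit ball of matrices in operator norm is $B_{r\times r}$. Positive constants $c,C$ may change from line to line.

If $f$ is differentiable at $\tau$, its Jacobian is $Jf(\tau)$. For Lipschitz $f$, the generalized Jacobian $\partial f(\theta)$ is the convex hull of the limits of $Jf(\tau_i)$ as $\tau_i\to\theta$. A set of matrices has *maximal rank* if all its members are nonsingular.

We use Rademacher's theorem, the Vitali covering lemma and the coarea formula as in Evans and Gariepy (1992), together with the following three results.

**Proposition 2.1** (F.H. Clarke 1983, section 2.6): *The set $\partial f(\theta)$ is compact and convex, and contains $Jf(\theta)$ when this exists. Given $\eta>0$, one has $\partial f(\tau)\subset\partial f(\theta)+\eta B_{r\times r}$ for all $\tau$ near $\theta$.*

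**Proposition 2.2** (see Deimling 1985, chapter 1): *Let $f$ map a closed ball $D$ continuously to $\mathbb R^r$, with no zero on the boundary. The degree $\deg(f,D)$ is unchanged by homotopies without boundary zeros, and in particular on replacing $f$ by $g$ with $|g-f|<|f|$ on the boundary. If the degree is nonzero, $f$ has a zero. If $f$ has a nonsingular Jacobian at each of its zeros, these are finite in number and*

$$\deg(f,D)=\sum_{f(\tau)=0}\operatorname{sign}\det Jf(\tau).$$

The formula needs differentiability only at the zeros, since on a small sphere about a zero $f$ is homotopic to its linear part.

**Proposition 2.3** (Bobkov and Chistyakov 2014): *The sum of $j$ independent random vectors in $\mathbb R^r$, each with density at most $\Lambda$, has density at most $\Lambda(e/j)^{r/2}$.*

The next lemma is a form of the nonsmooth inverse function theorem.

**Lemma 2.1:** *Let $\mathcal C$ be a compact convex set of maximal rank. Let $\lambda$ be the least singular value of its members, and $s$ the common sign of their determinants. If $f$ is Lipschitz and $Jf\in\mathcal C$ almost everywhere on $D_\kappa$, then $|f(\tau)-f(\tau')|\ge\lambda|\tau-\tau'|$ on $D_\kappa$. If also $|f(\theta)|<\lambda\kappa$, then $\deg(f,D_\kappa)=s$.*

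**Proof:** Mollifying $f$ and passing to the limit gives $f(\tau)-f(\tau')\in\mathcal C(\tau-\tau')$, and hence the inequality. For $M\in\mathcal C$, the linear homotopy from $f(\tau)$ to $M(\tau-\theta)$ has modulus at least $\lambda\kappa-|f(\theta)|$ on the boundary. ∎

**Conditions B:**

$B_1$: The function $\psi$ is measurable in $x$, and for $\tau,\tau'$ in a neighbourhood of $\theta$,
$$|\psi(x,\tau)-\psi(x,\tau')|\le L(x)|\tau-\tau'|.$$
Moreover $\bar L=EL(X)<\infty$, $E|\psi(X,\theta)|^2<\infty$ and $K_F(\theta)=0$.

$B_2$: $\partial K_F(\theta)$ has maximal rank.

$B_3$: There are $m\ge1$, $p>0$ and $\Lambda<\infty$ such that, for every $\tau$ near $\theta$, the law of $\sum_{j\le m}\psi(X_j,\tau)$ dominates a measure of mass $p$ with density at most $\Lambda$.

For exponential bounds we shall also assume

$$E\exp\{aL(X)+a|\psi(X,\theta)|\}<\infty\quad\text{for some }a>0. \tag{2.1}$$

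**Remark 2.1:** Condition $B_2$ is $A_3'$ of Clarke (1986). A bounded, uniformly Lipschitz $\psi$ satisfies (2.1).

**Remark 2.2:** A law is called *spread out* if some convolution power is not singular, so $B_3$ is a locally uniform version of this property. It allows atoms, and it passes from $F$ to any mixture that gives $F$ positive weight.

The following theorem takes the place of $A_4'$. Its proof is in the appendix. Random sets are understood to be jointly measurable. Events asserting the existence of a zero are then projections of measurable sets, and so are measurable after completion.

**Theorem 2.1:** *Let $A_1,A_2,A_3$ be i.i.d. random continuous maps from a closed ball $D\subset\mathbb R^r$ to $\mathbb R^r$. Suppose that for each $\tau\in D$ the law of $A_1(\tau)$ dominates a measure of mass at least $1-\delta$ with density at most $\Lambda$. Let $A_0$ be a random continuous map and $N$ a random subset of $D$, with $(A_0,N)$ independent of $(A_1,A_2,A_3)$. Put $S=A_0+A_1+A_2+A_3$. Then for all $\ell,\gamma>0$, with $q=\delta+\gamma$,*

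$$P(S\text{ is }\ell\text{-Lipschitz and has a zero in }N)\le\frac{3\Lambda(240\ell)^r}{\gamma}\bigl(E\operatorname{vol}N+q^2\operatorname{vol}D\bigr)+q^3 .$$

The set $N$ may be dense and may depend on $A_0$. Three summands are used so that the factor $q^2$ outweighs $1/\gamma$.

## 3. UNIQUENESS OF THE ROOT FOR SAMPLES

Put $\mathcal K=\partial K_F(\theta)$. Take $\eta>0$ so small that $\mathcal C=\mathcal K+3\eta B_{r\times r}$ has maximal rank, and let $\lambda,s$ be as in Lemma 2.1. Choose $\kappa_0$ so that $B_1$ and $B_3$ apply on a neighbourhood of $D_{\kappa_0}$, and so that $JK_F\in\mathcal K+\eta B_{r\times r}$ wherever it exists in $D_{\kappa_0}$. Then for $0<\kappa\le\kappa_0$,

$$|K_F(\tau)|\ge\lambda|\tau-\theta|\ \text{ on }D_\kappa,\qquad\deg(K_F,D_\kappa)=s. \tag{3.1}$$

**Lemma 3.1:** *Let conditions B hold and $0<\kappa\le\kappa_0$. Given $\beta>0$ there is $b\ge1$ such that, for large $n$ and with probability at least $1-\beta$,*

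$$|K_n(\tau)-K_F(\tau)|<\lambda|\tau-\theta| \tag{3.2}$$

*whenever $b/\sqrt n\le|\tau-\theta|\le\kappa$. Under (2.1), inequality (3.2) holds on the boundary of $D_\kappa$ with probability at least $1-Ce^{-cn}$.*

**Proof:** Choose $H$ with $E[L1_{L>H}]<\lambda/16$. Write $K_n-K_F=K_n(\theta)+\Delta_1+\Delta_2$, where $\Delta_1(\tau)$ and $\Delta_2(\tau)$ are the integrals of $\psi(x,\tau)-\psi(x,\theta)$ against $F_n-F$ over $\{L>H\}$ and $\{L\le H\}$ respectively. By the law of large numbers, with probability tending to one $|\Delta_1(\tau)|\le\lambda|\tau-\theta|/4$ throughout $D_\kappa$.

The map $\Delta_2$ is $2H$-Lipschitz. Hoeffding's inequality gives, uniformly in $\tau$,

$$P\bigl(|\Delta_2(\tau)|>\lambda|\tau-\theta|/16\bigr)\le Ce^{-cn}.$$

Using dyadic shells, choose $O(\log n)$ points of the annulus so that each of its points $\tau$ is within $\min\{1,\lambda/(16H)\}\,|\tau-\theta|$ of a chosen one. A union bound then gives $|\Delta_2(\tau)|\le\lambda|\tau-\theta|/4$ throughout the annulus, with probability tending to one. By Chebyshev's inequality, $|K_n(\theta)|<\lambda b/(2\sqrt n)$ with probability at least $1-\beta/2$ when $b$ is large. This proves the first assertion.

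Under (2.1), Bernstein's inequality shows that, outside an event of exponentially small probability, $K_n-K_F$ is $(2\bar L+1)$-Lipschitz and has modulus less than $\lambda\kappa/2$ on any fixed finite net of the boundary. A sufficiently fine net gives the second assertion. ∎

**Lemma 3.2:** *Under $B_3$, for $k\ge m$ and $\tau\in D_{\kappa_0}$, the law of $\sum_{j\le k}\psi(X_j,\tau)$ dominates a measure of mass at least $1-e^{-ck}$ with density at most $Ck^{-r/2}$. The constants do not depend on $k$ or $\tau$.*

**Proof:** Form $k'=\lfloor k/m\rfloor$ groups of $m$ terms. The law of a group sum is a mixture that gives weight $p$ to a probability density bounded by $\Lambda/p$. By Chernoff's bound, at least $pk'/2$ groups select this component, except with probability at most $e^{-pk'/8}$. Condition on the selections and apply Proposition 2.3. Adding the other independent terms does not increase the bound on the density. ∎

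**Theorem 3.1:** *Let conditions B hold. There is $\kappa_0>0$ such that, for every $0<\kappa\le\kappa_0$ and $\eta'>0$, the following hold with probability tending to one.*

*(a) $K_n$ has exactly one zero $T_n$ in $D_\kappa$, and it is an interior point.*

*(b) Every $\psi(X_j,\cdot)$, $j\le n$, is differentiable at $T_n$. The matrix $JK_n(T_n)$ is nonsingular and lies within $\eta'$ of $\partial K_F(\theta)$.*

*Under (2.1) the probability of failure is at most $Ce^{-cn}$, so that almost surely (a) and (b) hold for all large $n$.*

**Proof:** It suffices to treat $\eta'=3\eta$. A smaller value is obtained by repeating the argument with a smaller $\eta$ and a smaller ball, since by (a) the two zeros coincide.

In the general case fix $\beta>0$ and let $D=D_{b/\sqrt n}$, with $b$ from Lemma 3.1. Under (2.1) let $D=D_\kappa$. By (3.1) and Lemma 3.1, except with probability $\beta$ or $Ce^{-cn}$ respectively,

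$$\text{all zeros of }K_n\text{ in }D_\kappa\text{ are interior to }D,\qquad\deg(K_n,D)=s. \tag{3.3}$$

Fix $0<\epsilon\le1/2$ with $\epsilon(2\bar L+2\eta+1)\le\eta$, and put $k=\lfloor\epsilon n/3\rfloor$. Take disjoint sets $I_1,I_2\subset\{1,\dots,n\}$, each of size $3k$. For $I=I_1,I_2$ put

$$M_I(\tau)=\frac1{n-3k}\sum_{j\notin I}J\psi(X_j,\tau).$$

Let $N_I$ be the set of $\tau\in D$ at which some term of this sum does not exist, or at which $M_I(\tau)\notin\mathcal K+2\eta B_{r\times r}$.

By the theorems of Rademacher and Fubini, for almost every $\tau$ the map $\psi(X,\cdot)$ is almost surely differentiable at $\tau$. For such $\tau$, dominated convergence gives

$$EJ\psi(X,\tau)=JK_F(\tau)\in\mathcal K+\eta B_{r\times r}.$$

Since $\|J\psi(X,\tau)\|\le L(X)$, the weak law of large numbers, proved by truncating $L$, gives $P(\tau\in N_I)\le\pi_n$ with $\pi_n\to0$ not depending on $\tau$. Under (2.1), Bernstein's inequality allows $\pi_n=Ce^{-cn}$. Thus $E\operatorname{vol}N_I\le\pi_n\operatorname{vol}D$.

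Split $I$ into three blocks of size $k$. Let $A_1,A_2,A_3$ be the block sums of the maps $\psi(X_j,\cdot)$, and let $A_0$ be the sum over $j\notin I$. Then $S=nK_n$, and $(A_0,N_I)$ is independent of the blocks. By Lemma 3.2 we may apply Theorem 2.1 with

$$\delta=e^{-ck},\qquad\Lambda=Ck^{-r/2},\qquad\ell=n(\bar L+1),\qquad\gamma=\gamma_n=\delta+\sqrt{\pi_n}.$$

This gives

$$P\bigl(K_n\text{ is }(\bar L+1)\text{-Lipschitz and has a zero in }N_I\bigr)\le Cn^{r/2}\gamma_n\operatorname{vol}D+8\gamma_n^3. \tag{3.4}$$

In the general case $n^{r/2}\operatorname{vol}D$ is constant, so the bound tends to zero. Under (2.1) it is exponentially small, because $\gamma_n$ is. The inequalities

$$\sum_{j\le n}L(X_j)\le n(\bar L+1),\qquad\sum_{j\in I_1}L(X_j)\le\epsilon n(\bar L+1) \tag{3.5}$$

likewise fail with probability tending to zero, exponentially fast under (2.1).

Suppose now that (3.3) and (3.5) hold, and that $K_n$ has no zero in $N_{I_1}\cup N_{I_2}$. Let $\tau$ be any zero in $D$. Every index lies outside $I_1$ or outside $I_2$, so every $\psi(X_j,\cdot)$ is differentiable at $\tau$. Members of $\mathcal K$ have norm at most $\bar L$, and therefore

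$$\|JK_n(\tau)-M_{I_1}(\tau)\|\le\epsilon(\bar L+2\eta)+\epsilon(\bar L+1)\le\eta .$$

Hence $JK_n(\tau)\in\mathcal C$, and each zero contributes $s$ to the degree. The degree equals $s$, so there is exactly one zero. As $\beta$ was arbitrary, the theorem follows. ∎

**Corollary 3.1:** *Let $\Theta_0$ be compact. Suppose that on $\Theta_0$ the score $\psi(X,\tau)$ is integrable and has an integrable Lipschitz constant, and that each zero of $K_F$ in $\Theta_0$ is interior and satisfies conditions B. Then, with probability tending to one, $K_n$ and $K_F$ have the same finite number of zeros in $\Theta_0$.*

**Proof:** The zeros of $K_F$ are isolated by (3.1), hence finite in number. Apply Theorem 3.1 in disjoint balls about them. Elsewhere $|K_F|$ is bounded below, and $K_n\to K_F$ uniformly. ∎

In the usual models $B_3$ need not be checked.

**Theorem 3.2:** *Let $X=(Z,Y)$, where $Y\in\mathbb R^d$ has a conditional density given $Z$. Suppose*

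$$\psi(x,\tau)=\varphi\bigl(z,\ a(z,\tau)+b(z,\tau)y\bigr),$$

*where all functions are measurable, $\varphi(z,\cdot)$ is locally Lipschitz, and the vector $a$ and the invertible matrix $b$ are continuously differentiable in $\tau$. Then $B_1$ and $B_2$ imply $B_3$, with $m=r$.*

**Proof:** Put $V_\tau=a(Z,\tau)+b(Z,\tau)Y$. Since $V_\theta$ has a conditional density, the $r\times d$ derivative $Q(X)$ of $\varphi(Z,\cdot)$ at $V_\theta$ exists almost surely. The chain rule and dominated convergence give

$$JK_F(\theta)=E\bigl[Q(X)\,(\partial V_\tau/\partial\tau)|_{\tau=\theta}\bigr].$$

This matrix is nonsingular by $B_2$. Thus no proper subspace of $\mathbb R^r$ contains the range of $Q(X)$ almost surely. Adding one observation at a time, we see that the event $\Omega$ on which the ranges of $Q(X_1),\dots,Q(X_r)$ span $\mathbb R^r$ has positive probability.

Given $Z_1,\dots,Z_r$, the map $(v_1,\dots,v_r)\mapsto\sum_j\varphi(Z_j,v_j)$ is locally Lipschitz. By the coarea formula, the preimage of a null set meets the set where its derivative has rank $r$ in a null set. So the law of $\sum_{j\le r}\psi(X_j,\theta)$ restricted to $\Omega$ is absolutely continuous. Truncating its density gives a dominated measure with bounded density and some mass $2p>0$.

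Invertible affine changes of variable act continuously on $L^1(\mathbb R^d)$. Hence the law of $(Z,V_\tau)$ is continuous in $\tau$ in total variation, and so is the law of $\sum_{j\le r}\psi(X_j,\tau)$. For $\tau$ near $\theta$, the minimum of this law and the measure just found has mass at least $p$. ∎

## 4. NECESSITY OF THE CONDITIONS

An individual $\psi$, for instance a smooth one, can have a unique root without $B_3$. The next theorem shows that being spread out is exactly what a law needs in order to give uniqueness for a whole class of Lipschitz perturbations.

Let $Y$ take values in $[-1,1]$ and have mean zero. Let $W\in\{0,1\}^{\mathbb N}$ be an independent sequence of fair coin tosses. (Random digits also underlie the examples of Tian and Royset 2025.) Let $\mathcal L$ be the set of continuous functions $g$ on $\{0,1\}^{\mathbb N}\times[-3,3]$ which are 2-Lipschitz in $\tau$ and satisfy $|g|\le1$ and $Eg(W,\tau)=0$ for all $\tau$. This set is complete in the uniform metric. Put $X=(Y,W)$ and

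$$\psi(X,\tau)=Y-\tau+g(W,\tau).$$

Then $K_F(\tau)=-\tau$, and $B_1$, $B_2$ and (2.1) hold. Almost surely $K_n\to K_F$ uniformly, so all zeros of $K_n$ tend to $0$.

**Theorem 4.1:** *If the law of $Y$ is spread out, then for every $g\in\mathcal L$, almost surely $K_n$ has exactly one zero for all large $n$. Otherwise, for every $g$ in a dense $G_\delta$ subset of $\mathcal L$, almost surely $K_n$ has infinitely many zeros for every $n$.*

**Proof:** In the first case $B_3$ holds, because $g(W,\tau)$ is independent of $Y$, and Theorem 3.1 applies.

In the second case the law $\nu_n$ of the sample mean $\bar Y_n$ is singular for every $n$. For an array $\mathbf w=(w_1,\dots,w_n)$ put

$$H_{\mathbf w}(\tau)=\tau-\frac1n\sum_i g(w_i,\tau).$$

The zeros of $K_n$ are the solutions of $H_{\mathbf W}(\tau)=\bar Y_n$. Say that $H$ *crosses $y$ at least $j$ times* if $H-y$ takes strictly alternating signs at some $j+1$ increasing points. This property survives small uniform changes in $H$. By Fatou's lemma,

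$$\mathcal L_{n,j}=\{g:\ P(H_{\mathbf W}\text{ crosses }\bar Y_n\text{ at least }j\text{ times})>1-1/j\}$$

is open. By Baire's theorem it suffices to prove that each $\mathcal L_{n,j}$ is dense.

Taking conditional expectations and multiplying by a constant near one, we may start from a $g$ which has $\sup|g|<1$ and depends only on the first $d$ tosses, where $2^d\ge2n$. There are then finitely many arrays. Call $\mathbf w$ *settled* if $H_{\mathbf w}$ crosses $y$ at least $j$ times for a set of $y$ of $\nu_n$-measure greater than $1-1/j$. This too is an open condition on $g$. We show that any one array can be settled by an arbitrarily small change depending on the same $d$ tosses. The arrays can then be settled in turn without disturbing earlier ones, which yields a member of $\mathcal L_{n,j}$.

Fix $\mathbf w$, and let $u\le1/2$ be the probability of the set $\{w_1,\dots,w_n\}\subset\{0,1\}^d$. Since $\nu_n$ is singular, there are finitely many disjoint intervals $[\alpha_i,\beta_i]\subset(-2,2)$, listed in increasing order, which have total length less than $\epsilon$ and whose interiors have $\nu_n$-measure greater than $1-1/j$.

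Construct $\tilde g$ from left to right, starting from $\tilde g(\cdot,-3)=g(\cdot,-3)$ and keeping the $\tau$-derivative of $g$ except on the following stretches. When the corresponding $\tilde H_{\mathbf w}$ first reaches $\alpha_i$, begin a stretch of $2j+1$ consecutive intervals, each of length $\beta_i-\alpha_i$.

- On the odd intervals, give $\tilde g(w,\cdot)$ slope $0$ for every $w$.
- On the even intervals, give it slope $2$ if $w\in\{w_1,\dots,w_n\}$, and slope $-2u/(1-u)$ otherwise.

These slopes have mean zero and modulus at most 2. On the stretch $\tilde H_{\mathbf w}$ has slopes $1,-1,\dots,1$. It therefore crosses every level in $(\alpha_i,\beta_i)$ at least $j$ times and ends at $\beta_i$.

We have $|\tilde g-g|\le4(2j+1)\epsilon$, so $\tilde g\in\mathcal L$ for small $\epsilon$. Finally, $\tilde H_{\mathbf w}(-3)\le-2$ and $\tilde H_{\mathbf w}(3)\ge2$, while $\tilde H_{\mathbf w}<2$ until the last stretch has ended. All stretches are thus completed inside $[-3,3]$, and $\mathbf w$ is settled. ∎

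We turn to uniqueness for all $G$ near $F$, for the location model

$$\psi(x,\tau)=\varphi(x-\tau),\qquad\varphi:\mathbb R^r\to\mathbb R^r\text{ bounded and Lipschitz}. \tag{4.1}$$

Take $\theta=0$, and let $\mathcal J=-\int\partial\varphi(x)\,dF(x)$ be the set-valued integral of Aumann (1965). It is the compact convex set with support function $Q\mapsto\int h(x,Q)\,dF(x)$, where

$$h(x,Q)=\max\{\langle Q,-M\rangle:\ M\in\partial\varphi(x)\}.$$

The function $h(\cdot,Q)$ is bounded and upper semicontinuous. Write $d_p$ for the Prokhorov metric and $\|G-G'\|$ for the total variation norm.

**Theorem 4.2:** *In model (4.1), let $F$ be any distribution satisfying $K_F(0)=0$ and $B_2$. The following are equivalent.*

*(i) $\mathcal J$ has maximal rank.*

*(ii) There are $\epsilon,\kappa,C>0$ such that, whenever $d_p(G,F)<\epsilon$, the map $K_G$ has exactly one zero $T[G]$ in $D_\kappa$, and $|T[G]-T[G']|\le C\|G-G'\|$ for any two such distributions.*

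*If the determinant takes both signs on $\mathcal J$, then for all $\epsilon,\kappa>0$ there is a $G$ with $d_p(G,F)<\epsilon$ for which $K_G$ has more than one zero in $D_\kappa$.*

**Remark 4.1:** That (i) implies (ii) is the argument of Clarke (1986) combined with semicontinuity of set-valued integrals, for which compare Shapiro and Xu (2007) and Le (2026). The point here is the converse. For a single Lipschitz map, maximal rank is not necessary for a Lipschitz inverse (Kummer 1991). It becomes necessary here because mixing observations realizes the convex combinations.

**Proof of Theorem 4.2:** Assume (i), and choose $\eta$ so that $\mathcal J+\eta B_{r\times r}$ has maximal rank. For each $G$ and almost every $\tau$ we have $JK_G(\tau)=-\int J\varphi(x-\tau)\,dG(x)$, whence

$$\langle Q,JK_G(\tau)\rangle\le\int h(x-\tau,Q)\,dG(x)\quad\text{for all }Q. \tag{4.2}$$

Suppose (4.2) holds along $G_k\to F$ and $\tau_k\to0$. By the portmanteau theorem, every limit point of the bounded sequence $JK_{G_k}(\tau_k)$ lies in $\mathcal J$. So for small $\epsilon$ and $\kappa$, and $d_p(G,F)<\epsilon$, we have $JK_G\in\mathcal J+\eta B_{r\times r}$ almost everywhere on $D_\kappa$.

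Let $\lambda$ be the least singular value on this set, and reduce $\epsilon$ so that $|K_G(0)|<\lambda\kappa$. Lemma 2.1 gives a unique zero, and

$$\lambda|T[G]-T[G']|\le|K_G(T[G'])-K_{G'}(T[G'])|\le\sup|\varphi|\,\|G-G'\|.$$

This proves (ii).

For the other assertions call $G$ *regular* if it is supported on finitely many points at which $\varphi$ is differentiable. We need two constructions.

*Placing a zero.* By $B_2$ and Lemma 2.1, $K_F$ takes every value near $0$. Its values lie in the closed convex hull of the range of $\varphi$. Hence there are finitely many differentiability points $z_i$, and a $c>0$, such that the convex hull of the $\varphi(z_i-\tau)$ contains $D_c$ whenever $|\tau|\le c$.

Given such a $\tau$ and a $G$ with $y=K_G(\tau)\ne0$, choose $H$ supported on the $z_i$ with $K_H(\tau)=-cy/|y|$. The mixture $G'=(cG+|y|H)/(c+|y|)$ satisfies

$$K_{G'}(\tau)=0,\qquad\|G'-G\|\le2|K_G(\tau)|/c. \tag{4.3}$$

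It is regular if $G$ is. When $y=0$ take $G'=G$.

*Realizing a matrix.* For $\epsilon>0$ let $\mathcal S_\epsilon$ be the set of matrices $JK_G(0)$ with $G$ regular and $d_p(G,F)\le\epsilon$. It is convex, because Prokhorov balls are convex.

Fix $Q$ and $0<\epsilon'\le\epsilon$. Partition $\mathbb R^r$ into a Borel set of $F$-measure less than $\epsilon'$ and finitely many Borel cells of diameter less than $\epsilon'/2$. Within $\epsilon'/2$ of each cell there is a differentiability point at which $\langle Q,-J\varphi\rangle$ is at least the supremum of $h(\cdot,Q)$ over the cell, less $\epsilon'$. Move the mass of the cell to that point, and move the remaining mass to any differentiability point. The resulting $G$ has $d_p(G,F)\le\epsilon'$ and

$$\langle Q,JK_G(0)\rangle\ge\int h(x,Q)\,dF(x)-O(\epsilon').$$

Comparison of support functions shows that $\mathcal J$ lies in the closure of $\mathcal S_\epsilon$. Applying (4.3) at $\tau=0$, we obtain for every $M\in\mathcal J$ regular distributions $G_k$ with

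$$G_k\to F,\qquad K_{G_k}(0)=0,\qquad JK_{G_k}(0)\to M. \tag{4.4}$$

Suppose that (ii) holds, and that $Mv=0$ for some $M\in\mathcal J$ and unit vector $v$. Put $\eta_k=|JK_{G_k}(0)v|+1/k$, so that $\eta_k\to0$. For large $k$ and sufficiently small $u>0$ we have $|K_{G_k}(uv)|\le2\eta_ku$. Then (4.3) gives a $G_k'$ with $T[G_k']=uv$ and $\|G_k'-G_k\|\le4\eta_ku/c$. Since $T[G_k]=0$, (ii) implies $1\le4C\eta_k/c$, a contradiction. Thus (ii) implies (i).

Finally, let the determinant take both signs on $\mathcal J$. We may assume $\kappa$ is small, so that $\deg(K_F,D_\kappa)=s=\pm1$. Use (4.4) with $\operatorname{sign}\det M=-s$. As $K_{G_k}\to K_F$ uniformly, its degree on $D_\kappa$ is eventually $s$. If $0$ were its only zero in $D_\kappa$, that degree would be $-s$. ∎

## 5. FRÉCHET DIFFERENTIABILITY AT THE EMPIRICAL DISTRIBUTION

Clarke (1986) observed that his proof of Fréchet differentiability applies at $F_n$ only when $\partial K_n(T_n)$ is a single matrix. For general Lipschitz psi functions this can fail with probability tending to one, as section 6 shows. Part (b) of Theorem 3.1 is an adequate substitute.

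**Theorem 5.1:** *In model (4.1) suppose that $F$ has a density, $K_F(\theta)=0$, and $\int J\varphi(x-\theta)\,dF(x)$ is nonsingular. For small $\kappa$ the following holds with probability at least $1-Ce^{-cn}$. The map $K_n$ has a unique zero $T_n$ in $D_\kappa$. For every $G$ sufficiently near $F_n$ the map $K_G$ has a zero in $D_\kappa$, and any choice $T[G]$ of such a zero satisfies*

$$T[G]-T_n=-JK_n(T_n)^{-1}\int\varphi(x-T_n)\,d(G-F_n)(x)+o\bigl(d_p(G,F_n)\bigr)$$

*as $d_p(G,F_n)\to0$ with the sample fixed. The linear term is $O(d_p(G,F_n))$.*

**Proof:** If $f$ is the density, then $JK_F(\tau)=-\int J\varphi(u)f(u+\tau)\,du$ is continuous in $\tau$, so $B_2$ holds. Theorem 3.2 gives $B_3$. Fix a sample for which (a) and (b) of Theorem 3.1 hold. Then $\deg(K_n,D_\kappa)=\pm1$.

Let $\epsilon=d_p(G,F_n)$. By Strassen (1965) there are $V\sim F_n$ and $V'\sim G$ with $P(|V-V'|>\epsilon)\le\epsilon$. Hence $\sup|K_G-K_n|=O(\epsilon)$. For small $\epsilon$ a zero $T[G]$ exists by Proposition 2.2. Also $u=T[G]-T_n\to0$, because $T_n$ is the only zero of $K_n$ in $D_\kappa$.

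By (b), $\varphi$ is differentiable at the finitely many points $X_j-T_n$. So, uniformly on $\{|V-V'|\le\epsilon\}$,

$$\varphi(V'-T_n-u)-\varphi(V'-T_n)+J\varphi(V-T_n)u=o(|u|+\epsilon).$$

On the complementary event the left side is $O(|u|)$. Taking expectations gives

$$0=K_G(T_n)+JK_n(T_n)u+o(|u|+\epsilon).$$

Since $K_G(T_n)=O(\epsilon)$ and $JK_n(T_n)$ is nonsingular, $u=O(\epsilon)$. The expansion follows. ∎

## 6. EXAMPLES AND CONCLUSION

Let $\Phi$ be the standard normal distribution and $k>0$. Choose a symmetric open dense subset $A$ of $(-k,k)$ with $2\Phi(A)<\Phi((-k,k))$, and put

$$\varphi(x)=\int_0^x\bigl(1_{(-k,k)}(u)-2\cdot1_A(u)\bigr)\,du .$$

This function is odd, bounded and 1-Lipschitz. It is uniformly close to Huber's psi function when $A$ has small measure. Since

$$K_\Phi'(0)=2\Phi(A)-\Phi((-k,k))<0,$$

Theorems 3.1, 3.2 and 5.1 apply. Almost surely, for all large $n$, there is exactly one root $T_n$ near $0$, it satisfies $K_n'(T_n)<0$, and the functional is Fréchet differentiable at $F_n$.

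Now consider the set of $\tau$ for which every $X_j-\tau$ lies in $A$ or outside $[-k,k]$. For every sample this set is open and dense, and on it

$$K_n'(\tau)=F_n\bigl((\tau-k,\tau+k)\bigr).$$

For large $n$ this is positive near $T_n$. Thus $K_n$ is not one-to-one on any neighbourhood of its unique root, $0\in\partial K_n(T_n)$, and $A_4'$ fails.

Furthermore $\mathcal J$ contains both $K_\Phi'(0)<0$ and $\Phi((-k,k))>0$. By Theorem 4.2, every Prokhorov neighbourhood of $\Phi$ contains distributions with several roots arbitrarily near $0$. So the uniqueness of $T_n$ can be deduced neither from local invertibility of $K_n$ nor from a uniqueness theorem for such neighbourhoods.

Theorem 3.2 also covers the location and scale scores $\varphi((x-\tau_1)/\tau_2)$ and the regression scores $w(z)\varphi(y-z^{\mathsf T}\tau)$, with arbitrary Lipschitz $\varphi$. When the response has a density, conditionally on the covariates in the second case, only $B_1$ and $B_2$ need checking.

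The two kinds of uniqueness therefore rest on different conditions. For a location functional to be unique and Lipschitz throughout a weak neighbourhood, the integral of the generalized Jacobian must have maximal rank. For the estimator computed from a sample with a uniformly spread out score, maximal rank of the generalized Jacobian of the integral is enough.

## 7. APPENDIX

**Proof of Theorem 2.1:** Condition on $(A_0,N)$, so that both are fixed. Let $\nu_\tau$ be the law of $A_1(\tau)$, let $\omega_r$ be the volume of the unit ball, and put $t=3^r\Lambda/\gamma$.

*Good points.* Call a pair $(\tau,y)$ *good* if

$$\nu_\tau(U_u(y))\le t\,\omega_ru^r\quad\text{for all }u>0. \tag{7.1}$$

By Fatou's lemma the left side is lower semicontinuous in $(\tau,y)$, so the good pairs form a closed set. For fixed $\tau$, the Hardy–Littlewood maximal inequality shows that the set of $y$ violating (7.1) has volume at most $3^r/t$. Its $\nu_\tau$-measure is therefore at most $\delta+3^r\Lambda/t=q$.

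For $i=1,2,3$ define

$$\Gamma_i=\{\tau\in D:\ (\tau,A_i(\tau))\text{ is good}\}.$$

These sets are compact and independent, and $P(\tau\notin\Gamma_i)\le q$ for every $\tau$. Consequently

$$P(\text{all }\Gamma_i\text{ are empty})\le q^3,\qquad E\operatorname{vol}\bigl(D\setminus(\Gamma_2\cup\Gamma_3)\bigr)\le q^2\operatorname{vol}D. \tag{7.2}$$

Let $\mathcal E_i$ be the event that $S$ is $\ell$-Lipschitz, $\Gamma_i$ is nonempty, and $S$ has a zero in $N$ which is at least as close to $\Gamma_i$ as to either of the other two sets. Here the distance to an empty set is infinite. Unless all three sets are empty, the event in the theorem implies one of the $\mathcal E_i$. By symmetry it suffices to bound $P(\mathcal E_1)$.

*A covering that does not depend on $A_1$.* Condition also on $A_2$ and $A_3$. Let $O$ be any relatively open subset of $D$ containing both $N$ and $D\setminus(\Gamma_2\cup\Gamma_3)$, and put

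$$\rho(\tau)=\min\{\operatorname{dist}(\tau,D\setminus O),\ \operatorname{diam}D\}.$$

This function is 1-Lipschitz and is positive on $O$. Since $D\setminus O\subset\Gamma_2\cup\Gamma_3$, the zero $\tau$ in the definition of $\mathcal E_1$ satisfies

$$\tau\in O,\qquad\operatorname{dist}(\tau,\Gamma_1)\le\rho(\tau). \tag{7.3}$$

By the Vitali covering lemma there are countably many $\tau_k\in O$, with $\rho_k=\rho(\tau_k)$, such that the balls $U_{\rho_k/5}(\tau_k)$ are disjoint and the balls $U_{\rho_k}(\tau_k)$ cover $O$. Each set $U_{\rho_k/5}(\tau_k)\cap D$ lies in $O$ and contains an open ball of radius $\rho_k/10$. Hence

$$\sum_k\omega_r\rho_k^r\le10^r\operatorname{vol}O. \tag{7.4}$$

*The contribution of one ball.* Let $\mathcal A_k$ be the set of realizations of $A_1$ for which $S$ is $\ell$-Lipschitz, $S$ has a zero in $U_{\rho_k}(\tau_k)$, and $\Gamma_1$ meets $U_{3\rho_k}(\tau_k)$. Because $\rho<2\rho_k$ on $U_{\rho_k}(\tau_k)$, (7.3) shows that on $\mathcal E_1$ the map $A_1$ belongs to some $\mathcal A_k$.

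If $\mathcal A_k$ is nonempty, fix one member $a$ and a point $\sigma\in D\cap U_{3\rho_k}(\tau_k)$ for which $(\sigma,a(\sigma))$ is good. For every $a'\in\mathcal A_k$, including $a$ itself, the corresponding sum $S$ has a zero at distance less than $4\rho_k$ from $\sigma$. Therefore

$$|a'(\sigma)+(A_0+A_2+A_3)(\sigma)|<4\ell\rho_k .$$

Subtraction gives $|a'(\sigma)-a(\sigma)|<8\ell\rho_k$ for every $a'\in\mathcal A_k$. Under our conditioning $a$ and $\sigma$ are fixed, and $A_1(\sigma)$ still has law $\nu_\sigma$. By (7.1), the conditional probability that $A_1\in\mathcal A_k$ is at most $t\,\omega_r(8\ell\rho_k)^r$.

Summing over $k$ and using (7.4), the conditional probability of $\mathcal E_1$ is at most $t(80\ell)^r\operatorname{vol}O$. Take the infimum over $O$, using outer regularity of Lebesgue measure, and then take expectations, using (7.2). The result is

$$P(\mathcal E_1)\le\frac{\Lambda(240\ell)^r}{\gamma}\bigl(E\operatorname{vol}N+q^2\operatorname{vol}D\bigr).$$

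Adding the three such bounds and the term $q^3$ from (7.2) completes the proof. ∎
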